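# What does a nugget do to a deep network? Amplification and the exact learning rate of regularized warping regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Owhadi proposed to regularize kernel ResNets by adding a nugget to the kernel of every layer. This amounts to training with one penalized slack variable per data point and layer, and discarding the slacks at test time. We determine the behavior of the global minimizers as the number $N$ of noisy samples grows, for Gaussian and Matérn kernels, in every dimension and at every fixed depth $L$. The minimal loss grows like $N^{1/(L+1)}$, with an explicit constant. The first layer shrinks the data to a point, and the other layers become an amplifier of diverging gain. The predictor is nevertheless consistent for all fixed values of the regularization parameters, including cases where the network without nugget fits the noise. For the Gaussian kernel and every target in its reproducing kernel Hilbert space, the squared generalization error is $N^{-1/(L+1)+o(1)}$, with matching upper and lower bounds. The infinite depth limit is not uniformly consistent, already in dimension one.

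## 1. Introduction

### 1.1. Overview

Warping regression [15] approximates an unknown function by $f\circ(I+v_L)\circ\cdots\circ(I+v_1)$, where $f$ and the $v_s$ are penalized by reproducing kernel Hilbert space (RKHS) norms. In [15, Sec. 4] it is regularized, by analogy with kriging, with a nugget $r>0$ at each layer. That paper proves continuity of the minimal value in the data and convergence as $L\to\infty$, both for fixed $N$. It suggests that the nugget may improve generalization, without quantifying the effect.

In kriging the nugget is a noise variance, and it stays fixed as data accumulate. We ask what the deep network becomes in that limit. The problem is nonconvex, and its number of slack variables grows with $N$. It can still be solved asymptotically.

(1) The nugget divides the squared loss by the squared gain of the network, so it rewards sensitivity. (2) Every layer after the first asymptotically attains the largest Lipschitz constant that its norm allows. (3) The noise is carried by the slacks of the first layer. Discarding them removes it, and the predictor is consistent. (4) The first layer must cancel its own skip connection. It does so imperfectly, and the defect is amplified. For the Gaussian kernel this forces a squared error $N^{-1/(L+1)+o(1)}$ even when the target is zero, whereas kriging achieves $N^{-1+o(1)}$. (5) Uniform consistency is lost if the limit $L\to\infty$ is taken first.

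### 1.2. Structure of the paper

Sec. 2 gives the setting and the two main theorems, which are proved in Sec. 3 and Sec. 4. Sec. 5 treats the network without nugget and the continuous limit. Sec. 6 discusses related work and Sec. 7 concludes. The appendix contains reminders on kernels and a covering estimate.

## 2. Regularized warping regression with many data

### 2.1. The regression problem

Let $\Omega\subset\mathbb R^d$ be a closed cube centered at $0$, and let $\mu$ be a probability measure on $\Omega$ with a bounded density.

**Problem 1.** Approximate an unknown continuous $f^\dagger:\Omega\to\mathbb R$ from $Y_i=f^\dagger(X_i)+\xi_i$, $1\le i\le N$. The $X_i\sim\mu$ and $\xi_i\sim\mathcal N(0,\sigma^2)$ are all independent, and $\sigma>0$.

**Condition 2.1.** The kernel $k(x-x')$ is one of the following.

- The Gaussian kernel $k(x)=e^{-|x|^2/2}$. We then set $p=1$.
- A Matérn kernel with RKHS $H^m(\mathbb R^d)$, $m>d/2+3$, normalized by $-\nabla^2k(0)=I$. We then set $p=d/m$.

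Write $\mathcal H$ for the RKHS and $\|\cdot\|$ for the norms of $\mathcal H$ and $\mathcal H^d$. Write $|\cdot|$ for Euclidean and operator norms, and $g(X)=(g(X_i))_{i\le N}$.

### 2.2. The nugget

Fix $L\ge1$ and $\nu,\lambda,r>0$, and put $\alpha=\nu L/2$. The regularized loss [15, (4.2)], with $\Gamma=kI$ and $K=k$, is

$$
J=\alpha\sum_{s=1}^L\Big(\|v_s\|^2+\frac1r|z^s|^2\Big)+\lambda\|f\|^2+|e|^2, \tag{2.1}
$$

where $q^1=X$, $q^{s+1}=q^s+v_s(q^s)+z^s$ and $e=Y-f(q^{L+1})$. It is minimized over $v_s\in\mathcal H^d$, $f\in\mathcal H$ and the slacks $z^s\in(\mathbb R^d)^N$. Minimizers exist [15, Sec. 4]. Other kernel widths reduce to Cond. 2.1 by rescaling $\Omega$ and $\nu$.

At test time the slacks are set to zero. The hidden states are $x^1(x)=x$ and $x^{s+1}=x^s+v_s(x^s)$. The **predictor** $F$ and its **tail** $T$ are

$$
F=T\circ(I+v_1),\qquad T=f\circ(I+v_L)\circ\cdots\circ(I+v_2).
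$$

We write $x_i^s=x^s(X_i)$, $v_{L+1}=f$, $\alpha_s=\alpha$ for $s\le L$, and $\alpha_{L+1}=\lambda$.

### 2.3. Dipoles

For $y\in\mathbb R^d$ and a unit vector $\theta$, the **dipole** $\psi_{y,\theta}=-\theta\cdot\nabla k(\cdot-y)$ has norm one and represents the functional $g\mapsto\theta\cdot\nabla g(y)$. The Lipschitz constant $a_s$ of $v_s$ is therefore the supremum of $\langle v_s,\omega\psi_{y,\theta}\rangle$ over $y$ and unit vectors $\theta,\omega$. It is attained, since $\nabla v_s$ vanishes at infinity. Choosing a maximizer gives, for $2\le s\le L+1$, an orthogonal decomposition

$$
v_s=a_s\,\omega_s\psi_{c_s,\theta_s}+w_s,\qquad \|v_s\|^2=a_s^2+\|w_s\|^2, \tag{2.2}
$$

where we take $\omega_{L+1}=1$. Define the **gain** $G$ and the remainder $W$ by

$$
G=a_{L+1}\prod_{s=2}^L(1+a_s),\qquad W^2=\|v_1\|^2+\sum_{s=2}^{L+1}\|w_s\|^2. \tag{2.3}
$$

### 2.4. Minimizers are consistent amplifiers

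Put

$$
A=N^{\frac1{2L+2}},\qquad E_N=\Big(\frac{\alpha^L\lambda\sigma^2N}{r}\Big)^{\frac1{L+1}},
$$

$$
\varepsilon^2=\inf_{g\in\mathcal H}\Big(\sup_\Omega|g-f^\dagger|^2+\frac{\|g\|^2}N\Big)+(\log N)^{d+1}\big(N^{-\frac1{L+1}}+N^{\frac p2-1}\big).
$$

Thus $A^{L+1}=\sqrt N$. Since $\mathcal H$ is dense in $C(\Omega)$, $\varepsilon\to0$. Let $\kappa=\min(\log N,\varepsilon^{-1/2})$, so that $\kappa\to\infty$ and $\kappa\varepsilon\to0$. The letters $c,C$ denote positive constants independent of $N$, of the sample and of the minimizer.

**Theorem 2.2.** *Under Cond. 2.1, with probability tending to one, every minimizer of (2.1) has the following properties.*

1. *$J=(L+1+o(1))E_N$, and $\alpha_s\|v_s\|^2=(1+o(1))E_N$ for $2\le s\le L+1$.*
2. *$W\le C\varepsilon A$. In particular, $v_2,\dots,v_L,f$ are dipoles up to a relative error $O(\varepsilon)$.*
3. *For all but $o(N)$ indices $i$,*
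$$
\max_{2\le s\le L+1}|x_i^s-c_s|\le C\kappa\varepsilon,\qquad |\nabla T(x_i^2)|^2=(1+o(1))\frac{\alpha\sigma^2N}{rE_N}\asymp N^{\frac L{L+1}}.
$$
4. *$\frac1N|F(X)-f^\dagger(X)|^2\le C\varepsilon^2$ and $\int\min(1,|F-f^\dagger|)\,d\mu=o(1)$.*

### 2.5. The exact learning rate

The exponent $1/(L+1)$ in $\varepsilon^2$ cannot be improved for the Gaussian kernel.

**Theorem 2.3.** *Let $k$ be Gaussian, $f^\dagger\in\mathcal H$ and $\beta>0$. With probability tending to one, every minimizer of (2.1) satisfies*

$$
N^{-\frac1{L+1}-\beta}\le\int|F-f^\dagger|^2\,d\mu\le\sup_\Omega|F-f^\dagger|^2\le N^{-\frac1{L+1}+\beta}.
$$

The lower bound holds for each individual target. The exponent depends on none of $d,\nu,\lambda,r,\sigma$. For $L=0$ the formula gives the known rate of kriging [18].

## 3. Analysis through the gain

This section proves Thm. 2.2. We use finitely many events of probability tending to one and always work on their intersection. In particular,

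$$
|\xi|^2=(1+o(1))\sigma^2N,\qquad \max_i|\xi_i|\le C\sqrt{\log N},\qquad \sum_iY_i^6\le CN.
$$

Write $\Delta=F(X)-f^\dagger(X)$ and $\rho=Y-F(X)=\xi-\Delta$. The kernel properties (K1)–(K4) are listed in Appendix A.

### 3.1. An explicit amplifier

**Lemma 3.1.** *Let $a_2,\dots,a_{L+1}\asymp A$ be any numbers, and define $G$ by (2.3). Then*

$$
\min J\le\sum_{s=2}^{L+1}\alpha_sa_s^2+\frac{\alpha|\xi|^2}{rG^2}+CA^2\varepsilon^2. \tag{3.1}
$$

*Proof.* Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis and $\psi=\psi_{0,\mathbf e_1}$. Take $v_s=a_s\mathbf e_1\psi$ for $2\le s\le L$, and $f=a_{L+1}\psi$. Since $\psi$ is odd, (K1) gives $\psi(t\mathbf e_1)=t+O(|t|^3)$.

Started from $t\mathbf e_1$, the states of the tail stay on the first axis and have size at most $C|Gt|/A$. Hence

$$
T(t\mathbf e_1)=Gt\,\big(1+O((Gt/A)^2)\big)\qquad\text{for }|Gt|\le\log N.
$$

By the intermediate value theorem there are $t_i$ with $T(t_i\mathbf e_1)=Y_i$ and $|Gt_i-Y_i|\le C|Y_i|^3/A^2$.

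Choose a deterministic $g\in\mathcal H$ with $\sup_\Omega|g-f^\dagger|^2+\|g\|^2/N\le\varepsilon^2$. With probability tending to one, $|Y-g(X)|^2\le|\xi|^2+CN\varepsilon^2$, because the cross term has standard deviation $O(\sqrt N\varepsilon)=o(N\varepsilon^2)$.

Let $\iota$ be the approximation of the identity in (K4). Set

$$
v_1=-\iota+\mathbf e_1g/G,\qquad z_i^1=t_i\mathbf e_1-X_i-v_1(X_i),
$$

and let the other slacks vanish. Then $e=0$, and $Gz^1$ differs from $(Y-g(X))\mathbf e_1$ by at most $C\sqrt N/A^2$. So $G^2|z^1|^2\le|\xi|^2+CN\varepsilon^2$. Also $\|v_1\|^2\le C(\log N)^{d+1}+2N\varepsilon^2/G^2$. Since $N/G^2\asymp A^2$, (3.1) follows. ∎

Taking $a_s=A$ shows that every minimizer satisfies

$$
J\le CA^2,\qquad\text{and hence}\qquad \|v_s\|,\ |z^s|\le C_0A \tag{3.2}
$$

for all $s$ and a fixed constant $C_0$.

### 3.2. The predictor cannot fit the noise

Put $S^2=|\Delta|^2+(1+W^2)N/A^2$. The following lemma is proved in Appendix B.

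**Lemma 3.2.** *With probability tending to one, every network with $\max_{s\le L+1}\|v_s\|\le C_0A$ satisfies*

$$
|\xi\cdot\Delta|\le C\varepsilon\sqrt N\,S,\qquad \int\min(1,|F-f^\dagger|)\,d\mu\le\frac{|\Delta|}{\sqrt N}+o(1).
$$

For a minimizer, $S\le|\Delta|+C\sqrt N$ by (3.2). Therefore

$$
|\rho|^2=|\xi|^2-2\xi\cdot\Delta+|\Delta|^2\ge(1-o(1))\sigma^2N. \tag{3.3}
$$

### 3.3. The nugget divides the loss by the squared gain

Let $M_i^s$ be the average of the Jacobian $\nabla v_s$ over the segment $[x_i^s,q_i^s]$. Then $q_i^2-x_i^2=z_i^1$ and

$$
q_i^{s+1}-x_i^{s+1}=(I+M_i^s)(q_i^s-x_i^s)+z_i^s. \tag{3.4}
$$

Consequently

$$
\rho_i=e_i+\sum_{s=1}^L\gamma_i^s\cdot z_i^s,\qquad (\gamma_i^s)^T=M_i^{L+1}(I+M_i^L)\cdots(I+M_i^{s+1}). \tag{3.5}
$$

We have $|\gamma_i^1|\le G$. The number $\eta_i=1-|\gamma_i^1|^2/G^2\in[0,1]$ measures the gain lost at the $i$-th point.

**Lemma 3.3.** *Every minimizer satisfies $a_s\asymp A$ for $2\le s\le L+1$, and*

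$$
J\ge\sum_{s=2}^{L+1}\alpha_sa_s^2+cW^2+\frac\alpha{rG^2}\sum_i(1+\eta_i)\rho_i^2-C. \tag{3.6}
$$

*Proof.* By (3.2), $|\gamma_i^s|\le CA^{L-1}$ for $s\ge2$. The Cauchy–Schwarz inequality in (3.5) gives

$$
e_i^2+\frac\alpha r\sum_s|z_i^s|^2\ge\frac\alpha r\,\frac{\rho_i^2}{|\gamma_i^1|^2+CA^{2L-2}}. \tag{3.7}
$$

Summing and using (3.2), we get $|\rho|^2\le CA^2(G^2+A^{2L-2})\le CN$. Together with (3.3), this forces $G\ge cA^L$. Since each $a_s\le C_0A$, each $a_s\asymp A$.

By the inequality $1/t\ge2-t$, the right side of (3.7) is at least

$$
\frac{\alpha\rho_i^2}{rG^2}\,(1+\eta_i-CA^{-2}).
$$

Sum over $i$, note that $|\rho|^2/(G^2A^2)\le C$, and use (2.2). ∎

### 3.4. Proof of Theorem 2.2

Apply Lem. 3.1 with the Lipschitz constants $a_s$ of the minimizer itself, and compare with (3.6). The sums $\sum\alpha_sa_s^2$ cancel. Multiplying by $rG^2/\alpha\asymp N/A^2$ and using Lem. 3.2 gives

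$$
cS^2+\sum_i\eta_i\rho_i^2\le CN\varepsilon^2+2\xi\cdot\Delta\le CN\varepsilon^2+C\varepsilon\sqrt N\,S.
$$

Hence

$$
S^2+\sum_i\eta_i\rho_i^2\le CN\varepsilon^2. \tag{3.8}
$$

This proves (2) and, with Lem. 3.2, (4).

For (1), consider the $L+1$ numbers $\alpha_sa_s^2$ ($2\le s\le L+1$) and $\alpha\sigma^2N/(rG^2)$. Their product is $(1+o(1))E_N^{L+1}$. By (3.3) and (3.6), their sum is at most $J+o(A^2)$. Lem. 3.1, applied to the numbers $(E_N/\alpha_s)^{1/2}$, gives $J\le(L+1+o(1))E_N$. The inequality of arithmetic and geometric means is thus asymptotically an equality, and each of the $L+1$ numbers is $(1+o(1))E_N$. With (2), this proves (1).

For (3), note that (3.2) and (3.4) give $|q^s-x^s(X)|\le CA^{s-1}\le C\sqrt N\varepsilon$. With probability tending to one, only $o(N)$ indices have $|\xi_i|<\kappa^{-1/2}+\kappa\varepsilon$. By (3.8) and Markov's inequality, all but $o(N)$ indices therefore satisfy

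$$
\max_s|q_i^s-x_i^s|\le\kappa\varepsilon,\qquad \rho_i^2\ge1/\kappa,\qquad \eta_i\rho_i^2\le\kappa\varepsilon^2.
$$

Fix such an index. Then $\eta_i\le\kappa^2\varepsilon^2$. Comparing $\gamma_i^1$ with $G$ factor by factor gives $|M_i^s|\ge a_s-(1+a_s)\eta_i$. So some $y\in[x_i^s,q_i^s]$ satisfies $|\nabla v_s(y)|\ge a_s(1-2\eta_i)$.

Write $|\nabla v_s(y)|=\langle v_s,\omega\psi_{y,\theta}\rangle$, and let $\chi=|\langle\omega\psi_{y,\theta},\omega_s\psi_{c_s,\theta_s}\rangle|$. By the orthogonality in (2.2),

$$
|\nabla v_s(y)|\le a_s\chi+W\sqrt{2(1-\chi)}\le a_s-\frac{a_s}2(1-\chi)+\frac{W^2}{a_s}.
$$

Thus $1-\chi\le C\kappa^2\varepsilon^2$. Since $\chi\le|\nabla^2k(y-c_s)|$, (K2) gives $|y-c_s|\le C\kappa\varepsilon$, and the same bound follows for $x_i^s$.

Finally, (K1) gives $M_i^s=\nabla v_s(x_i^s)+o(A)$. Hence $|\nabla T(x_i^2)|=|\gamma_i^1|+o(A^L)=(1+o(1))G$, and $G$ was determined in the proof of (1). ∎

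## 4. Generalization error for the Gaussian kernel

This section proves Thm. 2.3. It suffices to argue along an arbitrary sequence of samples in the good events, with $N\to\infty$, and an arbitrary sequence of minimizers. Write $a\lessapprox b$, or $a=\tilde O(b)$, if $|a|\le N^{o(1)}b$. Since $f^\dagger\in\mathcal H$ and $p=1$, we have

$$
\varepsilon\lessapprox A^{-1},\qquad W\lessapprox1.
$$

All layers extend to entire functions, by (A.1). Let $B_R$ be the ball of radius $R$ about $0$ in $\mathbb C^d$.

### 4.1. Propagation of smallness

The sets $\{|P|\le1\}$, with $P$ a real polynomial of degree at most $\log N$, form a class of VC dimension $O(\log^dN)$. We add to the good events the event that their empirical measures and $\mu$-measures differ by at most $1/4$. Its probability tends to one [19, Sec. 8.3].

**Lemma 4.1.** *Let $g_N$ be entire and real on $\mathbb R^d$. Suppose that, for each fixed $R$, $\sup_{B_R}|g_N|\le N$ for large $N$. Let $\delta_N\ge1/N$. If $|g_N|\le\delta_N$ at half of the sample points, or on a set of $\mu$-measure $1/2$, then $\sup_{B_R}|g_N|\lessapprox\delta_N$ for every fixed $R$.*

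*Proof.* Assume $\Omega\subset B_R$, and fix $0<b<1/2$. Let $P$ be the Taylor polynomial of $g_N$ of degree $l=\lceil b\log N\rceil$. Cauchy's estimates on the ball of radius $Re^{2/b}$ give $|g_N-P|\le1/N$ on $B_R$. Thus $U=\{x\in\Omega:|P(x)|\le2\delta_N\}$ has $\mu(U)\ge1/4$, and its volume is at least $c$.

The Remez inequality of [5] states that

$$
\sup_\Omega|P|\le\big(4d\operatorname{vol}\Omega/\operatorname{vol}U\big)^l\sup_U|P|.
$$

Bernstein's growth inequality, applied in each variable, then gives $\sup_{B_R}|P|\le C_R^l\delta_N$, with $C_R$ independent of $b$. Since $b$ is arbitrarily small, the claim follows. ∎

### 4.2. The upper bound

Put $u_s=x^s(\cdot)-c_s$. We claim that, on every fixed ball $B_R$,

$$
u_s\lessapprox A^{-1}\quad(2\le s\le L+1),\qquad F-f^\dagger\lessapprox A^{-1}. \tag{4.1}
$$

By Thm. 2.2, each of these bounds holds at half of the sample points. By (A.1), the oscillation of $u_2$ on any fixed ball is $O(A)$, so Lem. 4.1 applies to its components. Once (4.1) holds for $u_s$, the function $v_s(c_s+u_s)$ is $O(A)$ on every fixed ball. Lem. 4.1 then applies to $u_{s+1}$, or to $F-f^\dagger$ if $s=L+1$. This proves (4.1), and with it the upper bound of Thm. 2.3.

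### 4.3. The first slacks are proportional to the residuals

Let

$$
\gamma^T=\nabla v_{L+1}(c_{L+1})\,(I+\nabla v_L(c_L))\cdots(I+\nabla v_2(c_2)).
$$

**Lemma 4.2.** *We have $|\gamma|\asymp A^L$ and $|\theta_{s+1}\cdot\omega_s|\to1$ for $2\le s\le L$. Uniformly in $i$,*

$$
z_i^1=\rho_i\,\gamma/|\gamma|^2+\tilde O(A^{-L-2}). \tag{4.2}
$$

*Proof.* The second derivatives of a dipole vanish at its center. So, if $|y-c_s|\lessapprox A^{-1}$,

$$
|\nabla v_s(y)-\nabla v_s(c_s)|\le Ca_s|y-c_s|^2+CW|y-c_s|\lessapprox A^{-1}.
$$

Replacing the Jacobians in $\gamma$ by their values or averages at such points therefore changes $\gamma$ by $\tilde O(A^{L-2})$. By (4.1) and Thm. 2.2(3), $|\gamma|=(1+o(1))\prod_sa_s$. Since $\nabla v_s(c_s)=a_s\omega_s\theta_s^T+\tilde O(1)$, this forces $|\theta_{s+1}\cdot\omega_s|\to1$.

Next we bound each slack individually. The slacks of the $i$-th point minimize the left side of (3.7). As a competitor, take the first slack equal to $t\gamma/|\gamma|^2$ with $|t|\le\log N$, and the others zero. The hidden states move by $\tilde O(A^{-1})$, so the output is $F(X_i)+t(1+o(1))$. Since $|\rho_i|\le C\sqrt{\log N}$, some such $t$ produces the output $Y_i$. Hence $z_i^s\lessapprox A^{-L}$ for all $s$. By (3.4) and (4.1), $|q_i^s-c_s|\lessapprox A^{-1}$ for every $i$.

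Stationarity of $J$ in $z_i^s$ reads $z_i^s=\frac r\alpha e_i\,\partial f(q_i^{L+1})/\partial z_i^s$. Thus

$$
z_i^1=\tfrac r\alpha e_i\big(\gamma+\tilde O(A^{L-2})\big),\qquad |z_i^s|\le C|e_i|A^{L-1}\quad(s\ge2).
$$

Substituting in (3.5) gives $\rho_i=\frac r\alpha e_i\big(|\gamma|^2+\tilde O(A^{2L-2})\big)$. Eliminating $e_i$ gives (4.2). ∎

### 4.4. The lower bound

Suppose that $\|F-f^\dagger\|_{L^2(\mu)}\le A^{-1-b}$ along the sequence, for some $0<b<1$. By Chebyshev's inequality and Lem. 4.1,

$$
F-f^\dagger\lessapprox A^{-1-b}\quad\text{on every fixed ball}. \tag{4.3}
$$

Let $n$ be the least odd integer with $n!\ge N$. Then $n=o(\log N)$ and $n!=N^{1+o(1)}$. Choose $j$ with $|\theta_2\cdot\mathbf e_j|\ge d^{-1/2}$, and let $h(x)=x_j^ne^{-|x|^2/2}/\sqrt{n!}$. This is an element of the orthonormal basis (A.2), and $\sup_\Omega|h|\lessapprox N^{-1/2}$. We obtain a contradiction by evaluating

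$$
Q=\langle\theta_2\cdot v_1,h\rangle
$$

in two ways.

**Step 1: optimality gives $Q\to0$.** Minimizing $J$ in $v_1$ with $q^2$ fixed gives $v_1=\frac1r\sum_ik(\cdot-X_i)z_i^1$. Hence $Q=\frac1r\sum_ih(X_i)\,\theta_2\cdot z_i^1$. With probability tending to one, $|\xi\cdot h(X)|\le|h(X)|\log N$ for all $d$ choices of $j$, and we include this among the good events. By (4.2) and (4.3),

$$
Q\lessapprox A^{-L}\big(1+\sqrt N A^{-1-b}\big)+\sqrt NA^{-L-2}\lessapprox A^{-b}. \tag{4.4}
$$

**Step 2: an algebra of functions.** From now on, restrict all functions of $x$ to the complex line $x=t\mathbf e_j$. For an entire function $g$ of $t$, put

$$
|g|_\infty=\sup_{|t|\le1}|g(t)|,\qquad [g]=\max_{0\le l\le n}\frac{|g^{(l)}(0)|}{\sqrt{l!}}.
$$

The Leibniz rule and Cauchy's estimates give

$$
[g_1g_2]\le2^n[g_1][g_2]\lessapprox[g_1][g_2],\qquad [g]\le\sqrt{n!}\,|g|_\infty\lessapprox A^{L+1}|g|_\infty. \tag{4.5}
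$$

Call a sequence $g=g_N$ **tame** if $|g|_\infty+[g]\lessapprox1$. Tame sequences form an algebra. It contains $t$, $e^{\pm t^2/2}$ and all constants of size $\tilde O(1)$. By (A.2), it contains every sequence in $\mathcal H$ of norm $\tilde O(1)$. In particular $f^\dagger$ is tame. So is $u_2=t\mathbf e_j+v_1-c_2$, since (4.1) gives $c_2\lessapprox1$.

For $|g|_\infty\lessapprox1$, let $\operatorname{ord}g\in[0,\infty]$ be the supremum of those $\tau$ for which $|g-\bar g|_\infty\lessapprox A^{-\tau}$ with some tame $\bar g$. For vectors, take the minimum over the components. We use three rules.

- The order of a sum or product is at least the minimum of the orders.
- Division by $a_s$ raises the order by at least one.
- If $|u|_\infty\lessapprox A^{-1}$, and $H=H_N$ is holomorphic with $H\lessapprox1$ on $B_1$, then $\operatorname{ord}H(u)\ge\operatorname{ord}u$.

The first two are immediate. For the third, replace $H$ by its Taylor polynomial of any fixed degree $l$. Its coefficients are $\tilde O(1)$, and the error is $\tilde O(A^{-l})$.

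**Step 3: accuracy propagates back to the first layer.** Put $u_{L+2}=F$. By (2.2), for $2\le s\le L+1$,

$$
u_{s+1}=H_s(u_s)+\omega_s\,a_s(\theta_s\cdot u_s)\,e^{-u_s\cdot u_s/2}. \tag{4.6}
$$

Here the dot product is extended bilinearly, $H_s(u)=u+c_s-c_{s+1}+w_s(c_s+u)$ for $s\le L$, and $H_{L+1}(u)=w_{L+1}(c_{L+1}+u)$. All other terms of (4.6) being $\tilde O(1)$, so is $c_s-c_{s+1}$. Hence $H_s\lessapprox1$ on $B_1$.

Let $\tau_s=\operatorname{ord}u_s$. Then $\tau_2=\infty$, and $\tau_{L+2}\ge1+b$ by (4.3). Solving (4.6) for $\theta_s\cdot u_s$ gives

$$
a_s\,\theta_s\cdot u_s=e^{u_s\cdot u_s/2}\,\omega_s\cdot\big(u_{s+1}-H_s(u_s)\big), \tag{4.7}
$$

whose right side has order at least $\min(\tau_s,\tau_{s+1})$. For $3\le s\le L+1$, the vector $u_s-H_{s-1}(u_{s-1})$ is parallel to $\omega_{s-1}$, so

$$
u_s=H_{s-1}(u_{s-1})+\omega_{s-1}\frac{\theta_s\cdot u_s-\theta_s\cdot H_{s-1}(u_{s-1})}{\theta_s\cdot\omega_{s-1}}.
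$$

The denominator is bounded away from zero by Lem. 4.2. Therefore

$$
\tau_s\ge\min(\tau_{s-1},\ \tau_s+1,\ \tau_{s+1}+1)\qquad(3\le s\le L+1).
$$

It follows by induction that $\tau_s\ge\tau_{s+1}+1$ for $2\le s\le L+1$. This is trivial when $\tau_s=\infty$, which covers $s=2$. Otherwise the first two entries of the minimum exceed $\tau_s$, so the third does not.

Thus $\tau_3\ge L+b$. By (4.7), $a_2\,\theta_2\cdot u_2$ is tame up to an error $\tilde O(A^{-L-b/2})$. By (4.5),

$$
[\theta_2\cdot u_2]\lessapprox A^{-1}\big(1+A^{L+1}A^{-L-b/2}\big)\lessapprox A^{-b/2}. \tag{4.8}
$$

**Step 4: the skip connection gives $|Q|\ge c$.** By (A.2),

$$
Q=\frac1{\sqrt{n!}}\frac{d^n}{dt^n}\Big|_{t=0}\,e^{t^2/2}\Big(\theta_2\cdot u_2+\theta_2\cdot c_2-(\theta_2\cdot\mathbf e_j)\,t\Big).
$$

The first term contributes $o(1)$ by (4.5) and (4.8). The second contributes zero because $n$ is odd. With $n=2l+1$, the contribution of the third has modulus

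$$
|\theta_2\cdot\mathbf e_j|\,\Big((2l+1)\binom{2l}{l}4^{-l}\Big)^{1/2}\ge d^{-1/2}.
$$

This contradicts (4.4) and completes the proof of Thm. 2.3. ∎

## 5. Further results

### 5.1. Without the nugget

The consistency in Thm. 2.2 is due to the nugget. The RKHS penalties alone do not provide it.

**Proposition 5.1.** *Let $k$ be Matérn and $L+1>2m/d$. Minimize (2.1) with all $z^s=0$. With probability tending to one, every minimizer satisfies $\frac1N|F(X)-f^\dagger(X)|^2=\sigma^2+o(1)$.*

*Proof.* Let $\delta=N^{-1/d}/\log N$, and let $\mathcal I$ index the sample points with no other sample point within distance $\delta$. Since $\mathbb P(i\notin\mathcal I)\le CN\delta^d\to0$, we have $\sum_{i\notin\mathcal I}Y_i^2=o(N)$ with probability tending to one.

Use the tail of Lem. 3.1 with all $a_s$ equal to $B=N^{m/(d(L+1))}$. As there, $T(t_i\mathbf e_1)=Y_i$ for some $t_i\lessapprox B^{-L}$. Let $\varphi$ be smooth and supported in the ball of radius $1/2$, with $\varphi(0)=1$. Take

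$$
v_1=-\iota+\mathbf e_1\sum_{i\in\mathcal I}t_i\,\varphi\big((\cdot-X_i)/\delta\big).
$$

Then $F(X_i)=Y_i$ for $i\in\mathcal I$, and $F(X_i)=0$ otherwise. The bumps have disjoint supports, so interpolation between integer Sobolev orders gives

$$
\|v_1\|^2\lessapprox1+N\delta^{d-2m}B^{-2L}\lessapprox B^2.
$$

As $B^2\le N^{1-c}$, the minimal loss is $o(N)$. Every minimizer therefore has $|F(X)-Y|^2=o(N)$. ∎

### 5.2. The continuous limit is not uniformly consistent

For fixed data, the limit of (2.1) as $L\to\infty$ is regularized idea registration [15, Sec. 4]:

$$
J_\infty=\frac\nu2\int_0^1\Big(\|v_t\|^2+\frac1r|z|^2\Big)dt+\lambda\|f\|^2+|Y-f(q(1))|^2,\qquad \dot q=v_t(q)+z,\quad q(0)=X.
$$

Its predictor is $F=f\circ\phi_1$, where $\phi_t$ is the flow of $v$.

**Theorem 5.2.** *Let $d=1$, let $k$ be Gaussian, and suppose that $f^\dagger$ is not monotone on $\Omega$. There is $c_*>0$ such that, with probability tending to one, every minimizer of $J_\infty$ satisfies $\sup_\Omega|F-f^\dagger|\ge c_*$.*

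For such a target in $\mathcal H$, every finite depth is uniformly consistent by Thm. 2.3.

*Proof.* Put $\ell=\log N$ and $\psi(x)=xe^{-x^2/2}$. On bounded sets, the time-$t$ flow of $-\psi$ multiplies $|x|$ by at most $Ce^{-t}$.

We first bound the minimum. Take $f=C_1\sqrt\ell\,\psi$, with $C_1$ so large that each $Y_i$ equals $f(y_i)$ for some $|y_i|\le\min(1,C|Y_i|/\sqrt\ell)$. Join $X$ to $y$ in three stages: follow $-\psi$ for time $\ell/2$, move along a straight line using only the slack, and follow $\psi$ for time $(\ell-\log\ell)/2$. Both ends of the straight segment have Euclidean norm $O(1)$ in $\mathbb R^N$.

The length $\int(\|v_t\|^2+|z|^2/r)^{1/2}dt$ of this path is at most $\ell-\frac12\log\ell+C$. Traverse it in unit time at nearly constant speed, slowing to rest briefly at the junctions. This gives

$$
\min J_\infty\le\tfrac\nu2(\ell^2-\ell\log\ell)+C\ell. \tag{5.1}
$$

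Now choose $x_1<x_2<x_3$ in $\Omega$ and $c_*>0$ such that $f^\dagger(x_2)$ lies above both $f^\dagger(x_1)$ and $f^\dagger(x_3)$, or below both, by $3c_*$. Suppose that a minimizer has $\sup_\Omega|F-f^\dagger|<c_*$. Put $B=\|f\|$ and $M=\sup_\Omega|f^\dagger|+c_*$.

Since $\phi_1$ is increasing, $f$ has a critical point in the interval $U=\phi_1(\Omega)$, and its oscillation there is at least $c_*$. As $|f''|\le CB$, the length of $U$ is at least $cB^{-1/2}$. Since $|f|\le M$ on $U$, the mean value theorem gives $|f'|\le C\sqrt B$ within distance $cB^{-1/2}$ of its endpoints. Decreasing $c$, we obtain $|f|<M+1$ within distance $cB^{-1/2}$ of $U$.

Let $\mathcal I$ be the set of indices with

$$
\operatorname{dist}(X_i,\partial\Omega)\ge c,\qquad |Y_i|\ge M+2,\qquad |Y_i-f(q_i(1))|\le1.
$$

By the law of large numbers and (5.1), $\#\mathcal I\ge cN$. For $i\in\mathcal I$, the point $q_i(1)$ lies beyond an endpoint $\phi_1(\bar x)$ of $U$, where $\bar x\in\partial\Omega$, by at least $cB^{-1/2}$. The function $\delta_i(t)=q_i(t)-\phi_t(\bar x)$ thus has opposite signs at $0$ and $1$, with $|\delta_i(0)|\ge c$ and $|\delta_i(1)|\ge cB^{-1/2}$.

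We have $|\dot\delta_i|\le\|v_t\||\delta_i|+|z_i|$. With $\zeta^2=r/\#\mathcal I$, the Cauchy–Schwarz inequality gives

$$
\Big|\frac d{dt}\operatorname{arsinh}\frac{\delta_i}\zeta\Big|^2\le\|v_t\|^2+\frac{z_i^2}{\zeta^2}.
$$

The function $\operatorname{arsinh}(\delta_i/\zeta)$ varies by at least $\ell-\frac12\log B-C$. Integrating in $t$ and averaging over $\mathcal I$, we find

$$
J_\infty\ge\tfrac\nu2(\ell^2-\ell\log B)+\lambda B^2-C\ell\ge\tfrac\nu2\big(\ell^2-\tfrac12\ell\log\ell\big)-C\ell.
$$

The last step uses $\log B\le\frac12\log\ell+B/\sqrt\ell$. This contradicts (5.1) for large $N$. ∎

## 6. Related work

### 6.1. Nuggets and deep Gaussian processes

The loss (2.1) is due to Owhadi [15], who adapted it from regularized landmark matching [13]. It is a joint MAP estimate of the layers and hidden states in a residual version of the deep Gaussian process of [7]. Posterior contraction rates for deep Gaussian process priors are proved in [8], but they do not describe this estimator. Estimators with one nuisance parameter per observation are often inconsistent [14], so the consistency in Thm. 2.2 is not automatic.

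### 6.2. Lifted networks and predictive coding

Quadratically penalized hidden states also appear in the method of auxiliary coordinates [6] and in predictive coding. Limitations of such training at a finite penalty were observed in [21]. For deep linear networks, Innocenti, Achour, Singh and Buckley [11] showed that eliminating the hidden states leaves the squared loss rescaled by a matrix built from products of weights. Inequality (3.7) is a nonlinear counterpart of their identity. We know of no earlier determination of the large-sample minimizers, or of the learning rate, for a nonlinear model of this kind.

### 6.3. ResNets and flows without slacks

Learning with penalized RKHS flows was studied by Younes [20]. Generalization bounds for ResNets and neural ODEs are given in [12, 10, 1]. These results concern exact propagation and do not apply to (2.1). Shrinking a signal and then amplifying it over many layers is the device used by Boix-Adserà [4] to bound representation costs of ResNets. Our covering argument follows the layerwise scheme of [2], centered here at dipoles, and the localization in Lem. 3.2 is standard [17].

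## 7. The whisper and the amplifier

Given enough noisy data, the regularized network writes the labels into a very small displacement of the first hidden state and spends its remaining depth amplifying it. At that scale the nugget separates signal from noise, as it does in kriging. The price is a sensitivity of order $N^{L/(2L+2)}$ to perturbations of that hidden state and, for the Gaussian kernel, a learning exponent that worsens with every layer. The continuity proved in [15] for fixed $N$ is not contradicted.

Our results concern global minimizers, scalar labels and fixed $\nu,\lambda,r$. They do not cover finite-dimensional feature maps. The exact rate for Matérn kernels and the consistency of the continuous limit for $d\ge2$ remain open.

## References

[1] A. Álvarez-López, L. Liverani, E. Zuazua. Constructive interpolation and generalization rates for neural ODEs: a control perspective. arXiv:2606.00469, 2026.

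[2] P. Bartlett, D. Foster, M. Telgarsky. Spectrally-normalized margin bounds for neural networks. *NeurIPS*, 2017.

[3] M. Birman, M. Solomjak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sb.* 73, 1967.

[4] E. Boix-Adserà. On the inductive bias of infinite-depth ResNets and the bottleneck rank. arXiv:2501.19149, 2025.

[5] Yu. Brudnyi, M. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.* 7, 1973.

[6] M. Carreira-Perpiñán, W. Wang. Distributed optimization of deeply nested systems. *AISTATS*, 2014.

[7] A. Damianou, N. Lawrence. Deep Gaussian processes. *AISTATS*, 2013.

[8] G. Finocchio, J. Schmidt-Hieber. Posterior contraction for deep Gaussian process priors. *JMLR* 24, 2023.

[9] L. Györfi, M. Kohler, A. Krzyżak, H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

[10] J. Huang, M. Sun, C. Wu. On compatible generalization bounds of deep residual networks from a dynamical system perspective. arXiv:2602.20921, 2026.

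[11] F. Innocenti, E. M. Achour, R. Singh, C. Buckley. Only strict saddles in the energy landscape of predictive coding networks? *NeurIPS*, 2024.

[12] P. Marion. Generalization bounds for neural ordinary differential equations and deep residual networks. *NeurIPS*, 2023.

[13] M. Micheli. *The differential geometry of landmark shape manifolds: metrics, geodesics, and curvature*. PhD thesis, Brown University, 2008.

[14] J. Neyman, E. Scott. Consistent estimates based on partially consistent observations. *Econometrica* 16, 1948.

[15]  H. Owhadi. Do ideas have shape? Idea registration as the continuous limit of artificial neural networks. *Physica D* 444, 2023. arXiv:2008.03920.

[16] I. Steinwart, A. Christmann. *Support Vector Machines*. Springer, 2008.

[17] S. van de Geer. *Empirical Processes in M-Estimation*. Cambridge University Press, 2000.

[18] A. van der Vaart, H. van Zanten. Information rates of nonparametric Gaussian process methods. *JMLR* 12, 2011.

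[19] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[20] L. Younes. Diffeomorphic learning. *JMLR* 21, 2020.

[21] C. Zach, V. Estellers. Contrastive learning for lifted networks. *BMVC*, 2019.

# Appendix

## A. Reminders on the kernels

Elements of the Gaussian RKHS are entire and satisfy

$$
|g(x+iy)|\le\|g\|e^{|y|^2}. \tag{A.1}
$$

This space has the orthonormal basis [16, Sec. 4.4]

$$
x^{\mathbf n}e^{-|x|^2/2}/\sqrt{\mathbf n!},\qquad \mathbf n\in\mathbb N^d. \tag{A.2}
$$

Both kernels of Cond. 2.1 have the following properties.

**(K1)** The derivatives of $g\in\mathcal H$ of order at most three are bounded by $C\|g\|$ and vanish at infinity. This is the Sobolev embedding.

**(K2)** $|\nabla^2k(x)|\le1-c\min(1,|x|^2)$. Indeed, for a unit vector $\theta$,

$$
-\theta^T\nabla^2k(x)\theta=\int(\theta\cdot\zeta)^2\cos(\zeta\cdot x)\,\hat k(\zeta)\,d\zeta,
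$$

with a positive spectral density $\hat k$. Taylor expansion gives the bound near $0$. Elsewhere the modulus is less than one, and it tends to zero at infinity.

**(K3)** The unit ball of $\mathcal H$ has $\delta$-entropy at most $C\delta^{-p}$ in $C(\Omega)$. For $H^m$ this is [3]. The Gaussian RKHS embeds continuously in $H^d$.

**(K4)** There is $\iota\in\mathcal H^d$ with $\sup_\Omega|\iota(x)-x|\le1/N$ and $\|\iota\|^2\le C(\log N)^{d+1}$. For Matérn kernels, take a fixed smooth cutoff of the identity, so that $\iota(x)=x$ on $\Omega$. For the Gaussian kernel, the Taylor series of $x_je^{|x|^2/2}$ expands $x_j$ in the functions (A.2), with coefficients at most $\sqrt{|\mathbf n|}$. Truncate at $|\mathbf n|\le\log N$. The error on $\Omega$ is at most $\sum_{l>\log N}C^l/\sqrt{l!}\le1/N$ for large $N$.

## B. Proof of Lemma 3.2

For $\tau\ge1$, let $\mathcal F_\tau$ be the set of predictors with $\max_s\|v_s\|\le C_0A$ and $W\le\tau$. For every $X\in\Omega^N$ and $\delta\ge1/N$, we claim that the Euclidean covering numbers of $\{F(X):F\in\mathcal F_\tau\}$ satisfy

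$$
\log\mathcal N(\delta)\le C\Big[\Big(\frac{\tau N}{A\delta}\Big)^p+\Big(\frac{\tau N}{A^2\delta}\Big)^2+\log N\Big]. \tag{B.1}
$$

Every layer is $CA$-Lipschitz. It therefore suffices to approximate $v_1(X)$ within $c\delta/A^L$, and each later $v_s(y)$ within $c\delta/A^{L-1}$. Here $y\in(\mathbb R^d)^N$ is the approximate hidden configuration already selected. By (K3), the first layer contributes the first term of (B.1).

For a later layer, fix $y$ and use (2.2). The set $\{w(y):\|w\|\le\tau\}$ has Gaussian width at most $\tau\sqrt{dNk(0)}$. Sudakov's inequality [19, Sec. 7.4] bounds the entropy of a set at scale $t$ by $C(\text{width}/t)^2$. This gives the second term.

Since $\nabla k$ decays exponentially, a dipole centered farther than $N$ from every $y_i$ may be replaced by zero. The remaining centers lie in $N$ balls of radius $N$. By (K1), a net of polynomial size in $(a_s,\omega_s,\theta_s,c_s)$ then suffices. This proves (B.1).

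Now condition on $X$. All networks under consideration have $\sqrt N/A\le S\le CA\sqrt N$. Fix a dyadic value $S_0$ in this range. Networks with $S\le S_0$ have $|\Delta|\le S_0$ and belong to $\mathcal F_\tau$ with $\tau=S_0A/\sqrt N$. Dudley's inequality [19, Sec. 8.1], stopped at scale $1/N$, gives

$$
\mathbb E\sup_{S\le S_0}|\xi\cdot\Delta|\le CS_0+C\int_{1/N}^{S_0}\sqrt{\log\mathcal N(\delta)}\,d\delta\le CS_0\Big(N^{p/4}+\frac{\sqrt N}A\log N\Big).
$$

The supremum is $S_0$-Lipschitz in $\xi$. By Gaussian concentration, it exceeds its mean by $S_0\log N$ with probability at most $e^{-c\log^2N}$. A union bound over the $O(\log N)$ values of $S_0$ proves the first assertion.

For the second, we use [9, Thm. 9.1]. For a class of $[0,1]$-valued functions, the probability that some empirical mean differs from its expectation by more than $t$ is at most $8\,\mathbb E\mathcal N_1(t/8)\,e^{-Nt^2/128}$, where $\mathcal N_1$ is the empirical $L^1$ covering number.

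Apply this to the functions $\min(1,|F-f^\dagger|)$. For fixed $t>0$, (B.1) with $\tau=CA$ and $\delta=ct\sqrt N$ gives

$$
\log\mathcal N_1(t/8)=O\big(N^{p/2}+N/A^2\big)=o(N).
$$

The uniform deviation therefore tends to zero in probability. The empirical mean is at most $|\Delta|/\sqrt N$, which completes the proof. ∎
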